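# Cache Management for Multiple Threads: Threads and Cache Size Multiply Only for Deterministic Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several request sequences share a cache, the system chooses both which page to evict and which sequence to advance. This is the *multi-threaded paging* problem of Feuerstein and Strejilevich de Loma. With $w$ finite threads and a cache of size $k$, serving the threads one after another is $wk$-competitive, or $O(w\log k)$-competitive with randomization. Whether these products are necessary has been open since the 1990s.

We show that the first is necessary and the second is not. Every deterministic algorithm has competitive ratio $\Omega(wk)$, which determines the deterministic ratio up to a constant factor. The proof extends to the layered sequences recently introduced to model Mixture-of-Experts inference. We then give a randomized algorithm with ratio $O(w\log\log k+\log^2k)$, together with a randomized lower bound of $\Omega(w/\log w+\log k)$.

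## 1 Introduction

A Mixture-of-Experts language model visits its layers cyclically and needs the weights of some experts in each of them. Angelopoulos, Marchal, Obrecht and Simon [3] modeled the resulting cache problem as *layered paging*. Its defining feature is that the layers are disjoint, so a layer that has just been passed is available again only after a full round.

Their model has a single request sequence. A system that processes several prompts has more freedom: it may delay one prompt until another needs the same expert, and then load that expert once for both. The same freedom exists whenever independent threads share data. An offline scheduler can exploit it fully, whereas an online scheduler sees only the next request of each thread. The standard online solution ignores sharing and runs the threads separately, which multiplies the competitive ratio of paging by their number. This leads to the following question:

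*Must an online algorithm pay the full competitive ratio of paging once for every thread?*

### 1.1 Contribution

We show that the answer is yes for deterministic algorithms and no for randomized ones.

Section 2 defines the problem. In Section 3 we prove that its deterministic competitive ratio is $\Theta(wk)$. The construction nests $w$ layered sequences, one for each thread. Because overshooting a layer costs a full round, the losses caused by different threads add up. The same construction gives a randomized lower bound of $\Omega(w/\log w)$.

In Section 4 we give a randomized algorithm with ratio $O(w\log\log k+\log^2k)$. It also runs the threads separately, but it learns from the earlier threads which pages the offline optimum evicts. Its ratio is $o(w\log k)$ as soon as $k$ and $w/\log k$ both grow.

### 1.2 Related Work

For one thread, the optimal ratio is $k$ for deterministic algorithms [12] and $\Theta(\log k)$ for randomized ones. The randomized lower bound is the harmonic number $H_k$ [7].

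Feuerstein and Strejilevich de Loma [6] introduced multi-threaded paging with finite or infinite threads, and with or without fairness constraints; see also [13]. We study finite threads without such constraints. The known upper bounds are $wk$ [6] and $O(w\log k)$ [11]. Seiden [11] proved that $\Theta(w\log k)$ is the randomized ratio for *infinite* threads, so our algorithm separates the two models. To our knowledge, published lower bounds for finite threads grow at most logarithmically in $w$. A bound of that order is due to Alborzi et al. [2], for one server shared by several clients. Parallel paging [1] is a different problem, in which the sequences are disjoint and the objective is time.

From [3] we take the layered input model and the round-by-round form of the adversary of [12]; the slowest of several parallel collectors also appears in [3]. Products of supersequence instances appear in the offline hardness results of Jiang and Li [10]. Lemma 1(b) is a form of the self-matching property of synchronization strings [8]. Our algorithm builds on the multiplicative eviction rule of Bansal, Buchbinder and Naor [4] and on exponential weights over changing experts [9].

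## 2 Multi-Threaded Paging: the Model and a Related Game

### 2.1 Multi-Threaded Paging

An input $\sigma$ consists of $w$ finite sequences of pages, called *threads*. Different threads may request the same page. An online algorithm sees only the first unserved request of each thread. At each step it either loads a page at cost 1, evicting another if necessary, or serves a visible request whose page is cached. The cache holds $k$ pages and starts empty. All requests must be served. We write $A(\sigma)$ for the cost of an algorithm $A$, and $\mathrm{Opt}(\sigma)$ for the minimum cost when the threads are known in advance.

**Definition 1 (Competitive Ratio).** An algorithm $A$ is *$\alpha$-competitive* if $\mathbb E[A(\sigma)]-\alpha\,\mathrm{Opt}(\sigma)$ is bounded above over all inputs $\sigma$. The input does not depend on the random choices of $A$. The competitive ratio of $A$ is the infimum of such $\alpha$.

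A schedule for all the threads is also a schedule for each of them. Running a paging algorithm on each thread in turn therefore gives the ratios $wk$ and $O(w\log k)$.

Following [3], we call an input *$\ell$-layered* if the pages are divided into $\ell$ disjoint layers and each thread consists of *rounds* that request one page from each layer, in order. Every input is 1-layered.

### 2.2 The Supersequence Game

Our lower bounds use an auxiliary game. Here a thread is a word, of which only the first remaining letter, the *head*, is visible. The player may *play* any letter at cost 1. The player may also remove the head of a thread for free, provided that this letter has been played since it became the head. The game ends when all threads are empty. The letters played then form a common supersequence of the threads.

The *interval* of a contiguous piece of a thread runs from the moment its first letter becomes the head until its last letter is removed. The letters played in this interval contain the piece as a subsequence. Disjoint pieces of one thread have disjoint intervals.

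## 3 Competitive Analysis of Multi-Threaded Paging

### 3.1 Deterministic Algorithms

**Theorem 1.** *For all $w\ge1$ and $1\le\ell\le k$, every deterministic algorithm has competitive ratio at least $2^{-17}\,w(k-\ell+1)$ on $\ell$-layered inputs. In particular, the deterministic competitive ratio of multi-threaded paging is $\Theta(wk)$.*

Thus no deterministic scheduler gains more than a constant factor over running LRU on each thread separately. This remains true for layered inputs with $\ell\le k/2$. We have not optimized the constant, and the number of pages used grows quickly with $w$.

The proof relies on the following result, which we establish in Sections 3.3 and 3.4.

**Theorem 2.** *For every $w$ there are a finite alphabet and an integer $M$ with the following properties. Call an instance of the game with $w$ threads* short *if it has a common supersequence of length at most $2M$.*

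1. *Every deterministic player pays at least $2^{-14}wM$ on some short instance.*
2. *There is a distribution on short instances on which every deterministic player pays at least $2^{-14}wM/H_{w+2}$ in expectation.*

*Proof (Theorem 1).* Fix a deterministic algorithm $A$. Let $q=k-\ell+1$ and let $L$ be a large integer. Give each letter $a$ its own set $P_a$ of $k+1$ pages, with $q+1$ pages in layer 1 and one page in every other layer.

We define a player that simulates $A$. Each occurrence of $a$ in a thread is replaced by a *block* of $L$ rounds over $P_a$. When a round is about to be revealed, some page of $P_a$ is missing from the cache of $A$. We choose the layer-1 request so that the round contains such a page. Hence $A$ loads pages of $P_a$ at least $L$ times during the block.

The player plays $a$ at every $L$-th load from $P_a$. It may therefore remove the letter $a$ when the block ends. By Theorem 2, some short instance yields an input $\sigma$ with
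$$A(\sigma)\ge 2^{-14}wML.$$

We claim that any $w$ blocks over $P_a$ can be served together with at most $3L/q$ loads. Proceed in steps. In each step, choose a uniformly random layer-1 page of $P_a$, cache the other $k$ pages, and advance every block until it requests the chosen page. The first step costs at most $k$, and each later step costs at most 1.

The blocks act as parallel collectors, and we must wait for the slowest. For the analysis, extend each block arbitrarily. Given the past, a block completes at least $i$ rounds in a step with probability at least $1-i/(q+1)$. Its progress thus dominates a uniform variable on $\{0,\dots,q\}$.

By Hoeffding's inequality, a block is unfinished after $t=\lceil 5L/(2q)\rceil$ steps with probability at most $e^{-t/50}$. For large $L$ we have $we^{-t/50}<1$ and $k+t\le3L/q$, which proves the claim.

Applying the claim to each letter of a common supersequence gives $\mathrm{Opt}(\sigma)\le6ML/q$. The theorem follows as $L\to\infty$. ∎

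### 3.2 Randomized Algorithms

**Theorem 3.** *Every randomized algorithm has competitive ratio at least $\max\{H_k,\ 2^{-17}w/H_{w+2}\}$.*

*Proof.* The first bound holds for one thread [7]. For the second, replace each letter $a$ by $L\ge k$ repetitions of a fixed list of the $k+1$ pages of $P_a$. Each repetition forces a load from $P_a$. Once its random choices are fixed, the algorithm thus defines a player as above. Its expected cost on the distribution of Theorem 2 is at least $2^{-14}wML/H_{w+2}$.

Offline, each letter of the supersequence costs at most $k+2L\le3L$: keep $k-1$ pages and alternate the other two. Hence $\mathrm{Opt}\le6ML$, and we let $L\to\infty$. ∎

### 3.3 A Single Layer

Let $R$ be a known word. A *matcher* receives a word $X$ one letter at a time. Before seeing the next letter, it must either *drop* the current one or match it to an equal letter of $R$ to the right of all its earlier matches. We construct words that can be matched almost entirely offline, but not online.

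Set $K=512$ and $m=2(1+Kw)$.

**Lemma 1.** *There are an integer $B$ and words $y_1,\dots,y_m$ of length $B$ such that:*

*(a) if $i\le j\le m-K$, then $y_i$ is a subsequence of $y_{j+1}\cdots y_{j+K}$;*

*(b) if $s\ge0$, $t\ge1$ and $s+2t\le m$, then no order-preserving map sends at least $tB/2$ of the first $tB$ positions of $y_{s+1}\cdots y_{s+2t}$ each to a strictly later position of this word that holds the same letter.*

*Proof.* Choose all letters independently and uniformly from an alphabet of size 256. In (a), greedy matching fails with probability $\Pr[\mathrm{Bin}(512B,1/256)<B]\le e^{-B/4}$.

In (b), a map is determined by its domain and image, so there are at most $2^{3tB}$ maps. Exposing the letters from left to right shows that each map is valid with probability at most $256^{-tB/2}=2^{-4tB}$. The total failure probability is at most $m^2(e^{-B/4}+2^{-B})$, which is below 1 for large $B$. ∎

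Take new letters $u_1,\dots,u_m$. Let $R$ be the concatenation of the *cells* $y_ju_j^B$ for $j=1,\dots,m$, and let $r=|R|=2Bm$.

The word $X$ consists of *episodes*, each of which reserves some cells. If $s$ cells have been reserved so far, the next episode has one of two forms.

- A *partial episode* of order $t\in\{0,\dots,w\}$ is the word $u_{s+1}^B\,y_{s+1}\cdots y_{s+t}$. It reserves the next $1+Kt$ cells. By Lemma 1(a), it is a subsequence of these cells.
- A *full episode* is the word $u_{s+1}^B\,y_{s+1}\cdots y_{s+w}\,u_{s+w+1}^B\cdots u_{s+2w}^B$. It reserves the next $2w$ cells. Without its first $B$ letters, it is a subsequence of these cells.

Episodes are issued as long as $s<m/2$, so at most $m$ cells are reserved. No episode is longer than its cells, and there are at most $m/(2w)$ full episodes. Therefore
$$|X|\le r,\quad\text{and $X$ is a subsequence of $R$ after at most } r/(4w)\text{ deletions.}\tag{1}$$

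**Lemma 2.** *Consider any run of a matcher on a full episode. Let $d_t$ be the number of drops among the first $(t+1)B$ letters. Then either $d_t\ge(t+1)B/4$ for some $t\in\{0,\dots,w\}$, or the last $wB$ letters are all dropped.*

*Proof.* Suppose that the first alternative fails. Then some copy of $u_{s+1}$ is matched. We show by induction on $t\ge1$ that a position beyond cell $s+2t$ has been matched by the end of $y_{s+t}$.

For each $i\le t$, the matcher has passed the copy of $y_{s+i}$ in $R$ before it receives $y_{s+i}$. For $i=1$ this follows from the matched copy of $u_{s+1}$. For $i\ge2$ it follows from the induction hypothesis, since $2(i-1)\ge i$. So every matched letter of $y_{s+1}\cdots y_{s+t}$ is matched strictly after its own position in $R$.

More than $tB/2$ of these letters are matched, because $d_t<tB/2$. By Lemma 1(b), one of the matches lies beyond cell $s+2t$. This completes the induction. For $t=w$, the matcher has passed every copy of the remaining letters. ∎

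**Lemma 3.** *An adversary that observes the matcher can choose the episodes so as to force $2^{-13}r$ drops. There is also a distribution on $X$ that forces every deterministic matcher to make $2^{-13}r/H_{w+2}$ drops in expectation.*

*Proof.* The adversary presents a full episode and cuts it off at the first $t$ with $d_t\ge(t+1)B/4$, if there is one. By Lemma 2, each episode causes at least $B/(4K)$ drops per reserved cell. At least $m/2$ cells are reserved, which gives $Bm/(8K)=2^{-13}r$ drops.

For the distribution, draw independently for each episode a value $\tau\in\{0,\dots,w+1\}$ with $\Pr[\tau\ge t]=1/(t+1)$. Issue the partial episode of order $\tau$, or the full episode if $\tau=w+1$.

Given the past, the matcher treats a partial episode as it treats the same prefix of the full one. By Lemma 2, the episode causes at least $\min\{B/4,\ wB/(w+2)\}=B/4$ drops in expectation. It reserves at most $1+K\,\mathbb E[\tau]\le KH_{w+2}$ cells in expectation. The expected number of episodes is therefore at least $m/(2KH_{w+2})$, and the bound follows. ∎

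### 3.4 Nested Layered Sequences

Let $Z=z_1\cdots z_n$ be the concatenation of $w+1$ copies of $R$ over disjoint alphabets. We call these copies its *layers*. Thus $n=(w+1)r$. Let $\Gamma$ be the alphabet of $Z$, and put $M=n^w$.

A *node* of depth $i$ is a tuple in $\Gamma^i$, for $0\le i\le w$. The letters of the game are the nodes of depth $w$. Define $W(a)=a$ at depth $w$, and
$$W(a)=W(az_1)\cdots W(az_n)$$
at smaller depths. The word $W(\emptyset)$ has length $M$.

For each $i\in\{1,\dots,w\}$, the word $W(\emptyset)$ consists of $n^{i-1}$ words $W(a)$ with $a$ of depth $i-1$. Each of these consists of $w+1$ *segments*, one per layer. We obtain thread $i$ by replacing every such segment with
$$W(ax_1)W(ax_2)\cdots,$$
where $X=x_1x_2\cdots$ is a word from Section 3.3 over the alphabet of that layer. Each segment has its own word $X$.

By (1), thread $i$ is a subsequence of $W(\emptyset)$ after at most
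$$(w+1)n^{i-1}\cdot\frac r{4w}\cdot n^{w-i}=\frac M{4w}$$
deletions. Inserting the deleted letters into $W(\emptyset)$, one thread at a time, shows that every such instance is short.

To measure the cost of a player, we give each node of depth less than $w$ a pointer that moves cyclically over $Z$, starting at $z_1$. Nodes emit *signals* as follows.

- A node of depth $w$ signals when it is played.
- When $az$ signals, the pointer of $a$ advances by one position if it points to the letter $z$. Otherwise the signal is *wasted*.
- A node signals when its pointer completes a round of $Z$.

**Lemma 4.** *If the letters played in a time interval contain $W(a)$ as a subsequence, then $a$ signals in that interval.*

*Proof.* We use downward induction on the depth, the case of depth $w$ being immediate. By induction, the interval contains signals of $az_1,\dots,az_n$ in this order. Suppose that $a$ does not signal. Then after the $j$-th of these signals, its pointer has passed at least $j$ positions of the current round. For $j=n$ this is a contradiction. ∎

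*Proof (Theorem 2).* Let $C$ be the cost of the player. Let $S_i$ be the number of signals of depth $i$, and let $D_i$ be the number of those that are wasted. We have $S_w=C$ and $S_i-D_i\ge nS_{i-1}$. Dividing by $n^i$ and telescoping gives
$$\frac{S_i}{n^i}\le\frac CM\quad\text{for all }i,\qquad\qquad\sum_{i=1}^w\frac{D_i}{n^i}\le\frac CM.\tag{2}$$

Consider a segment of thread $i$, with node $a$ and word $X$. We derive a matcher for $X$ from the player. For each letter $x$ of $X$, Lemma 4 gives a signal of $ax$ in the interval of the piece $W(ax)$. Call the first such signal the *witness* of $x$.

A witness that is not wasted moves the pointer of $a$ over a copy of $x$ in the layer of the segment. Call the round in which this first happens for $X$ the *home round*. We match $x$ to that copy if its witness is not wasted and falls in the home round. Otherwise we drop $x$. The matches move to the right, and each decision is made before the next letter of $X$ is revealed. So this is a valid matcher.

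Suppose that all unwasted witnesses fall in the home round. Then each drop corresponds to a distinct wasted signal of depth $i$ in the interval of the segment.

Otherwise, the pointer has left the layer and come back to it, crossing the other $w$ layers. The interval then contains at least $wr$ signals of depth $i$, whereas there are at most $|X|\le r$ drops.

The segments of thread $i$ have disjoint intervals. Their total number of drops $F_i$ therefore satisfies $F_i\le D_i+S_i/w$. By (2),
$$\sum_{i=1}^w\frac{F_i}{n^i}\le\frac{2C}M.\tag{3}$$

For part 1, generate every word $X$ with the adversary of Lemma 3. Then $F_i\ge(w+1)n^{i-1}\cdot2^{-13}r=2^{-13}n^i$, and (3) gives $C\ge2^{-14}wM$.

For part 2, draw all the words independently from the distribution of Lemma 3. Once the other words are fixed, the matcher of a segment is deterministic. Hence $\mathbb E[F_i]\ge2^{-13}n^i/H_{w+2}$, and we apply (3) again. ∎

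## 4 A Randomized Algorithm That Learns Across Threads

In Theorem 1, the adversary extracts the factor $k$ from each thread by looking at the algorithm's cache. An oblivious adversary can only hide the evictions of the optimum. These evictions are common to all threads, so they can be learned.

Throughout this section, $\Lambda=2+\ln k$.

**Theorem 4.** *There is a randomized online algorithm whose expected cost on every input $\sigma$ is $O(w\log\Lambda+\Lambda^2)\cdot\mathrm{Opt}(\sigma)$.*

Together with Theorem 3, this places the randomized ratio between $\Omega(w/\log w)$ and $O(w\log w)$ whenever $w\ge\Lambda^2$.

There are two obstacles. The algorithm never observes the evictions of the optimum, and it does not know how the optimum interleaves the threads. We address both by guessing a sparse sample of the eviction sequence, at every sampling rate, together with the current position in that sample.

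### 4.1 The Algorithm

We describe a deterministic *fractional* algorithm. It holds a fraction of each page, with total at most $k$. It holds a page entirely when serving it, and it pays for the amount loaded. Any such algorithm can be converted online into a randomized one with at most twice the cost in expectation [5].

**Phases.** The threads are served one after another. Each is divided greedily into *phases*, which are maximal runs with at most $k$ distinct pages. For the first phase of a thread, we empty the cache and load pages on demand. From now on, a phase means one of the later phases.

The $k$ pages of the preceding phase are called *old*. A phase begins by making the cache equal to the set of old pages. The other pages requested in the phase are called *new*. Let $h$ be the number of new pages seen so far, and let $U$ be the set of the $k+h$ old and new pages. For $p\in U$, let $x_p$ be the fraction of $p$ that is missing from the cache.

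A *scale* is a power of two $G$ with $1\le G\le k\Lambda$. There are $O(\Lambda)$ scales. In each phase, scale $G$ becomes *active* as soon as $h\ge G/\Lambda$. It then supplies probabilities $\pi_G(p)$, defined below, which stay fixed until the phase ends. Put
$$\delta_p=\frac1k+\frac1{\Lambda^2}\sum_{G\text{ active}}G\,\pi_G(p)\quad\text{for old }p,\qquad\quad\delta_p=\frac1\Lambda\quad\text{for new }p.$$

**Serving a request.** Update $h$, $U$ and the active scales, and set $x_p=0$ for the requested page. Then run a continuous clock $\lambda$ as long as $\sum_{p\in U}x_p<h$. While the clock runs, every other page $p\in U$ with $x_p<1$ *grows* at rate
$$\frac{dx_p}{d\lambda}=x_p+\delta_p.$$
This process stops, because $U$ has at least $h$ pages other than the requested one.

**Predictions.** Each scale keeps a probability distribution over the states of a *tape*. A state consists of squares $0,1,2,\dots$, each blank or holding a page, and the position of a cursor. The tape is initially blank. At the start of each thread, the cursor is placed on square 0 and the contents are kept.

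Whenever the scale becomes active, its distribution is updated by the following random transition.

- With probability $1-1/\Lambda$, nothing changes.
- Otherwise, the cursor moves right by $i\ge0$ squares with probability $1/((i+1)(i+2))$. Then, with probability $1/2$, the square under the cursor is overwritten with a uniformly random old page.

The prediction $\pi_G$ is the resulting distribution of the symbol under the cursor.

**Rewards.** Consider the end of a phase in which $G$ became active. For $p\in U$, let $\gamma_G(p)$ be the longest clock time for which $p$ grew, after the activation of $G$, with no request to $p$ in between. Define the *reward*
$$\rho_G(p)=1+\frac{e^{\gamma_G(p)}-1}{\Lambda^4}$$
for old pages, and $\rho_G=1$ for all other symbols. Multiply the probability of each state by the reward of the symbol under its cursor. Then renormalize by dividing by $Q_G=\mathbb E_{p\sim\pi_G}[\rho_G(p)]$.

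### 4.2 Analysis

Fix an optimal schedule, of cost $N$, and let $e_1,e_2,\dots$ be the pages it evicts, in order. There are at most $N$ evictions.

For a phase $\varphi$, let $g_\varphi\ge1$ be its final number of new pages. Let $E_\varphi$ be the total growth in the phase, which equals the amount loaded while serving its requests. Let $J_\varphi$ be the interval of indices of the evictions that the optimum makes between serving the first request of the preceding phase and the last request of $\varphi$.

When the optimum serves a request of $\varphi$, its cache lacks at least $h$ pages of the corresponding set $U$. Each of these pages was requested in one of the two phases, so its latest eviction lies in $J_\varphi$. Moreover, an index lies in $J_\varphi$ for at most two phases of any thread. Hence
$$g_\varphi\le|J_\varphi|,\qquad\qquad\sum_{\varphi\text{ in one thread}}|J_\varphi|\le2N.\tag{4}$$

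Let $G_\varphi$ be the power of two with $|J_\varphi|\le G_\varphi<2|J_\varphi|$. We say that $\varphi$ *belongs* to the scale $G_\varphi$ if this scale becomes active in $\varphi$. In that case, define
$$Y_\varphi=\sum_{j\in J_\varphi}\ln\rho_{G_\varphi}(e_j),$$
using the rewards of phase $\varphi$. Otherwise put $Y_\varphi=0$.

The first lemma says that a phase can be expensive only if it gives large rewards to the evictions of the optimum.

**Lemma 5.** *Every phase satisfies $E_\varphi\le O(|J_\varphi|\log\Lambda)+2Y_\varphi$. Moreover, every scale $G$ that is active in $\varphi$ satisfies $\ln Q_G\le4g_\varphi/(G\Lambda)$.*

*Proof.* At any moment, at least $h$ old pages have not been requested in the phase. If the clock is running, one of them has $x_p<1$. Measuring $\lambda$ from the start of the phase, this page satisfies $x_p\ge(e^\lambda-1)/k$. The clock therefore runs for at most $\ln(k+1)\le\Lambda$ in the phase.

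Let $f$ be the number of pages with $x_p=1$. While the clock runs, the values $x_p$ of the growing pages sum to less than $h-f$, and $h-f\ge1$. The active scales sum to at most $2h\Lambda$, so $\sum_p\delta_p\le1+3h/\Lambda$. It follows that
$$E_\varphi\le2\int(h-f)\,d\lambda+3g_\varphi\le4g_\varphi\Lambda.\tag{5}$$

After the activation of $G$, an old page has $\delta_p\ge G\pi_G(p)/\Lambda^2$. Its total growth is thus at least $G\pi_G(p)(e^{\gamma_G(p)}-1)/\Lambda^2$. Summing over the old pages gives $Q_G-1\le E_\varphi/(G\Lambda^2)$. By (5), this proves the second claim.

For the first claim, let $G=G_\varphi$. The times at which $h<G/\Lambda$ contribute at most $G<2|J_\varphi|$ to the integral in (5). At all other times $G$ is active.

At such a time, consider the cache of the optimum when it serves the same request. It lacks at least $h$ pages of $U$, and at least $h-f$ of these are growing. Charge each of them, at unit rate, to its latest eviction $j\in J_\varphi$. The thread does not request $e_j$ while this page stays out of the optimum's cache. So eviction $j$ is charged at most $\gamma_G(e_j)$ in total.

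If $e_j$ is new, then $\gamma_G(e_j)\le\ln(1+\Lambda)\le4\ln\Lambda$. If it is old, then $\gamma_G(e_j)\le4\ln\Lambda+\ln\rho_G(e_j)$ by the definition of the reward. The integral is therefore at most $|J_\varphi|(2+4\ln\Lambda)+Y_\varphi$. The claim follows from (4) and (5). ∎

The second lemma bounds the rewards over all threads together.

**Lemma 6.** $\displaystyle\sum_\varphi Y_\varphi=O(wN\log\Lambda+N\Lambda^2)$.

*Proof.* The fractional algorithm is deterministic, so the input determines all activations, sets of old pages and rewards. Fix a scale $G$ to which some phase belongs. Then $G<2N$.

A *run* of its tape specifies the outcome of every transition, over all threads. Its probability is the product of the transition probabilities, without any reweighting. By induction on the phases, the product of all the normalizers $Q_G$ equals the expected product of the rewards along a random run. Every run therefore satisfies
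$$\sum\ln(\text{reward})\le\ln\frac1{\Pr[\text{run}]}+\sum\ln Q_G,\tag{6}$$
where both sums range over the phases in which $G$ is active.

We now choose a run. Let *window* $c$ be the set $\{cG+1,\dots,(c+2)G\}$. If $\varphi$ belongs to $G$, then $J_\varphi$ lies in window $c_\varphi=\lfloor(\min J_\varphi-1)/G\rfloor$. The numbers $c_\varphi$ are less than $N/G$ and do not decrease along a thread. In particular, at most $3N/G$ windows are used.

Choose a uniformly random index $j_c$ in each window $c$. The same choices serve all threads. The run does nothing in phases that do not belong to $G$. In a phase $\varphi$ that belongs to $G$, it moves the cursor to square $c=c_\varphi$; let $i_\varphi$ be the distance moved. It then writes $e_{j_c}$ if the square is blank, $j_c\in J_\varphi$, and $e_{j_c}$ is old. Otherwise it writes nothing.

Each square is written at most once, and $-\ln(1-1/\Lambda)\le2/\Lambda$. Hence
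$$\ln\frac1{\Pr[\text{run}]}\le\sum_{\varphi:\,G\text{ active}}\frac2\Lambda+\sum_{\varphi\text{ belongs to }G}\bigl(\ln(2\Lambda)+2\ln(i_\varphi+2)\bigr)+\frac{3N}G\ln k.$$

Suppose that $\varphi$ belongs to $G$ and that $j_c\in J_\varphi$ for $c=c_\varphi$. If $e_{j_c}$ is old, then it is under the cursor. If not, then $\rho_G(e_{j_c})=1$. Since all rewards are at least 1, the run earns at least $\rho_G(e_{j_c})$ in both cases. Averaged over $j_c$, the logarithm of its reward in $\varphi$ is thus at least $Y_\varphi/(2G)$.

Average (6) over the indices $j_c$, multiply by $2G$, and apply Lemma 5. This gives
$$\sum_{\varphi\text{ belongs to }G}Y_\varphi\le\sum_{\varphi:\,G\text{ active}}\frac{8g_\varphi+4G}\Lambda+\sum_{\varphi\text{ belongs to }G}2G\bigl(\ln(2\Lambda)+2\ln(i_\varphi+2)\bigr)+6N\ln k.$$

It remains to sum the three terms over the $O(\Lambda)$ scales.

- The scales active in $\varphi$ sum to at most $2g_\varphi\Lambda$. So the first term contributes $O(g_\varphi)$ per phase, and $O(wN)$ in total by (4).
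- For the second term, use $\ln(i+2)\le\ln(2\Lambda)+i/\Lambda$. In each thread, the values $G_\varphi$ sum to at most $4N$. For each thread and each scale, the values $Gi_\varphi$ sum to at most $N$. This term contributes $O(wN\log\Lambda)$.
- The third term contributes $O(N\Lambda^2)$. ∎

*Proof (Theorem 4).* The first phase of a thread costs at most $N$, since the optimum loads each of its pages at least once. Resetting the cache after a phase $\varphi$ costs at most $g_\varphi$. By (4), these costs total $O(wN)$. By (4) and Lemmas 5 and 6, the remaining cost is
$$\sum_\varphi E_\varphi=O(wN\log\Lambda+N\Lambda^2).$$
Rounding at most doubles the total. ∎

## 5 Conclusion

We showed that the deterministic competitive ratio of finite multi-threaded paging is $\Theta(wk)$, and that the corresponding randomized bound $O(w\log k)$ is not optimal.

We have not determined the randomized ratio exactly. It lies between $\Omega(w/\log w+\log k)$ and $O(\min\{w\log k,\ w\log\log k+\log^2k\})$, and our algorithm gives no improvement when $w=O(\log k)$. The algorithm also maintains distributions over entire tapes, and we make no claim about its running time. Closing the gap and finding an efficient version are natural next steps.
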